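# A Logarithmic Approximation to the Best Online Algorithm for Finite-State Problems with Uncertainty-Quantified Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts of electricity prices and carbon intensity increasingly come with an uncertainty set for every future time step. We ask how to compute the best online algorithm that such a forecast permits. We answer this up to a logarithmic factor for every problem given as an explicit finite-state dynamic program with a finite forecast set at each step.

With $n$ states and $T$ steps, a *three-plan score* determines the minimax regret of deterministic online algorithms within a factor $\lceil\log_2 nT\rceil$. Up to a further factor $1+\varepsilon$, the score can be computed and the guarantee attained in polynomial time. With $k$ plans, time $N^{O(k)}$ gives a factor $O(1+\log N/\log k)$ on inputs of size $N$. This trade-off is optimal for estimating the regret under the Exponential Time Hypothesis (ETH), and for attaining it under non-uniform ETH. Analogous bounds hold for the logarithm of the competitive ratio.

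As an application, we treat workload shifting with interval forecasts, switching costs, and any number of known jobs in a fixed number of deadline classes. In pseudo-polynomial time, we obtain regret within a logarithmic factor of the best possible, plus a small additive error.

## 1 Introduction

Flexible loads such as batch computing and vehicle charging save money and carbon by running when a price signal is low. They must be scheduled before future prices are known, but modern predictors supply an interval for each of those prices. Sun et al. [18] showed how to use an uncertainty-quantified (UQ) prediction of a single quantity optimally, for ski rental and online search.

Johnson, Lechowicz and Hajiesmaili [10] took up multi-step UQ forecasts, for workload shifting. They summarize the forecast by a *decision uncertainty score* (DUS) and use it to mix a point-forecast schedule with the worst-case algorithm RORO [14]. Their guarantee is not compared with the best one available for the given forecast. They leave open whether other actionable summaries exist, for this and other online problems, and how to handle several jobs with different deadlines.

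Choosing the best algorithm for a forecast is a minimax problem, and earlier positive results cover special cases. If all decisions precede all prices, the midpoint solution approximates the minimax regret within a factor 2 [12]. With two stages this heuristic has no guarantee [7]. Burley and Irani [5] approximate the best competitive ratio for a given task set within $O(\log n)$, on uniform metrics. Polatov and Sabag [17] solve finite-state regret minimization by a dynamic program whose state contains the benchmark's whole lookahead window.

The closest general work models online problems as weighted automata. Attainability of zero regret can be decided in polynomial time [1, 4], while attainability of a given regret is EXPTIME-complete over unbounded horizons [6]. We know of no earlier polynomial-time polylogarithmic approximation for the general problem.

**Contributions.** We answer three questions.

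▶ *Is there a tractable score that measures what a forecast is worth?* For finite-state problems with finite forecast sets, there is. It suffices to study an adversary who publicly maintains a shortlist of three plans. The value of that game is within $\lceil\log_2 nT\rceil$ of the deterministic minimax regret, and our algorithm Shortlist attains the bound (Theorem 4.1). The method extends to competitive ratios, and to guarantees that depend on how often the forecast is wrong (Theorem 4.2).

▶ *What does this give for workload shifting?* For a fixed number of deadline classes, we obtain a pseudo-polynomial-time algorithm whose regret is within a logarithmic factor of that of any online algorithm, up to a small additive error (Theorem 5.1). This covers the problem of [10] and many jobs with heterogeneous deadlines.

▶ *Can an efficient method do better?* Not for finite-state problems in general. Under ETH, or its non-uniform version, our trade-off between time and accuracy is optimal up to constants (Theorems 6.1 and 6.2).

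## 2 Problem and Preliminaries

### 2.1 Problem Formulation

**Definition 2.1 (Finite-state problem with a UQ forecast).** An instance consists of:

- state sets $S_0=\{s_0\},S_1,\dots,S_T$, the largest of size $n$;
- a finite nonempty forecast set $U_t$ for each step $t$;
- for each $s\in S_{t-1}$ and $p\in U_t$, a nonempty set of moves $A_t(s,p)\subseteq S_t$, with rational costs $c_t(s,s',p)$.

At step $t$ a signal $p_t\in U_t$ is revealed. The decision-maker then moves from its state $e_{t-1}$ to some $e_t\in A_t(e_{t-1},p_t)$ and pays $c_t(e_{t-1},e_t,p_t)$.

Write $\mathcal U=\prod_t U_t$. A *plan* for $p_1,\dots,p_t$ is any legal state sequence $s_0=a_0,a_1,\dots,a_t$. The least cost of a complete plan for $\mathbf p$ is $\mathrm{OPT}(\mathbf p)$.

### 2.2 Performance Metrics

**Definition 2.2 (Best achievable performance).** The *minimax regret* and the *optimal UQ-robustness* of an instance are
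$$R^\star=\min_{\mathrm{ALG}}\max_{\mathbf p\in\mathcal U}\big(\mathrm{ALG}(\mathbf p)-\mathrm{OPT}(\mathbf p)\big),\qquad \theta^\star=\min_{\mathrm{ALG}}\max_{\mathbf p\in\mathcal U}\frac{\mathrm{ALG}(\mathbf p)}{\mathrm{OPT}(\mathbf p)}.$$
Here $\mathrm{ALG}(\mathbf p)$ is the cost of the algorithm. Both minima range over deterministic online algorithms that know the instance and have unlimited time and memory.

The ratio is the UQ-robustness metric of [10]. Whenever we use it, costs are nonnegative and $\mathrm{OPT}>0$.

### 2.3 Assumptions

Instances are given as explicit tables of total bit length $N$, where we take $N\ge\max\{nT,2\}$. The accuracy $\varepsilon$ is the reciprocal of a positive integer. Section 5 treats continuous prices and decisions, and there the benchmark includes randomized algorithms. In the general model the deterministic benchmark is needed (Proposition 6.3).

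## 3 Measuring the Value of a Forecast

The DUS is the largest $\ell_1$ distance between the optimal schedule for the point forecast and the optimal schedule for another price vector in the forecast box. It ignores the order in which prices are revealed, and this can be costly.

Take the problem of [10] with two steps and no rate, switching or quadratic terms, and let $\alpha$ be RORO's competitive ratio. The first price lies in $[p_{\min},p_{\max}]$, with point forecast $p_{\min}$. The second is known to equal some $\pi\in(p_{\max}/\alpha,p_{\max})$. Nothing is uncertain after step 1, so $\theta^\star=1$. Yet the DUS takes its maximum value, and the algorithm of [10] reduces to RORO. At $p_1=p_{\max}/\alpha$ it waits and pays $\pi$, so its ratio tends to $\alpha$ as $\pi\to p_{\max}$.

To build a score that respects timing, we first compare pairs of states. For $e,a\in S_t$, define the *handicap* $D_t(e,a)$ by $D_T=0$ and
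$$D_{t-1}(e,a)=\max_{p\in U_t}\ \max_{a'\in A_t(a,p)}\ \min_{e'\in A_t(e,p)}\big[c_t(e,e',p)-c_t(a,a',p)+D_t(e',a')\big].\tag{1}$$
It is the extra cost of shadowing, from $e$, a plan that starts at $a$ and is revealed step by step.

For two plans $\mathbf e,\mathbf a$ on the same signals, define the *charge* $g_t$ and the *debt* $z_t$ of $\mathbf e$ to $\mathbf a$ by
$$g_t=c_t(e_{t-1},e_t,p_t)-c_t(a_{t-1},a_t,p_t)+D_t(e_t,a_t)-D_{t-1}(e_{t-1},a_{t-1}),$$
$$z_0=0,\qquad z_t=\max\{0,\ z_{t-1}+g_t\}.$$

**Lemma 3.1.** *(a) For complete plans, $\mathrm{Cost}(\mathbf e)-\mathrm{Cost}(\mathbf a)\le z_T$. (b) A deterministic online algorithm with regret at most $R$ has debt at most $R$ to every plan at every time.*

Appendix A.1 gives the proof. Debts are never negative, so only debts in $[0,R^\star]$ matter, however large the costs are.

**Definition 3.2 (The $k$-plan score).** An adversary and a follower play for $T$ rounds. The initial shortlist contains the trivial plan $(s_0)$. In round $t$:

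1. The adversary announces $p_t\in U_t$ and a new shortlist of between 1 and $k$ plans, with repetitions allowed. Each extends a plan on the previous shortlist by one move. A plan may be dropped, or extended in several ways.
2. The follower chooses $e_t\in A_t(e_{t-1},p_t)$.

The payoff is the largest debt that the follower has, in any round, to a plan on that round's shortlist. The minimax payoff is the *$k$-plan score* $\mathrm{PS}_k$.

The follower may ignore the shortlists and run an optimal online algorithm. So Lemma 3.1(b) gives $\mathrm{PS}_k\le R^\star$.

**Theorem 3.3.** *In time $(N/\varepsilon)^{O(k)}$ one can compute a number $r$ with $r\le\mathrm{PS}_k\le(1+\varepsilon)r$, and a follower strategy with payoff at most $(1+\varepsilon)r$.*

The proof, in Appendix A.2, rounds the debts and solves the resulting game by backward induction.

## 4 Algorithm Design

### 4.1 Background

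The $k$-plan game is a variant of the token games of Bagnol and Kuperberg [2], which Boker and Lehtinen [4] extended to quantitative automata. Debts resemble the energy levels in [6]. From [2] we take the idea of feeding the output of one follower to another.

With a fixed set of competing plans, followers could be arranged in a tournament. Our difficulty is that the plan that ends up optimal is not among a small set known in advance. The standard dynamic program keeps one cheapest plan per state, and these plans keep branching and dying. We therefore let followers clone themselves, and we control the clones by the node-splitting rule of B-trees [3].

### 4.2 The Shortlist algorithm

A *plan tree* is a rooted tree that grows by one nonempty layer per step. Its nodes are labelled by states so that every path from the root is a plan. A node with $m\ge1$ children contributes $m-1$ *forks*.

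Fix $k\ge3$ and put
$$j=\lceil k/2\rceil,\qquad H=\lceil\log_j(nT)\rceil .$$
The algorithm grows plan trees $F^0,\dots,F^H$. For $i\ge1$, each node $u$ of $F^i$ is responsible for a *group* $G(u)$ of at most $k$ nodes of $F^{i-1}$ at the same depth.

> **Algorithm 1: Shortlist**
>
> **Initialize.** Compute the follower strategy $\sigma$ of Theorem 3.3. Each tree starts as a root labelled $s_0$. For $i\ge1$, the group of the root of $F^i$ consists of the root of $F^{i-1}$.
>
> **When $p_t$ is revealed:**
>
> 1. For each reachable state in $S_t$, add to $F^0$ one cheapest plan that ends there, as a child of a node at depth $t-1$.
> 2. For $i=1,\dots,H$ and each node $u$ of $F^i$ at depth $t-1$:
>    - Let $C$ be the set of children of the nodes in $G(u)$.
>    - Split $C$ into $\lceil|C|/k\rceil$ groups whose sizes differ by at most one.
>    - For each group, give $u$ a child responsible for it. Label the child with $\sigma$'s move when the play along the path to $u$ continues with signal $p_t$ and that group as the shortlist.
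> 3. Move to the label of the only node of $F^H$ at depth $t$.

**Theorem 4.1 (Regret of Shortlist).** *For every instance of Definition 2.1 and every $k\ge3$,*
$$\mathrm{PS}_k\ \le\ R^\star\ \le\ H\cdot\mathrm{PS}_k .$$
*Shortlist is well defined, runs in time $(N/\varepsilon)^{O(k)}$, and has regret at most $(1+\varepsilon)H\cdot\mathrm{PS}_k\le(1+\varepsilon)HR^\star$. For $k=3$, we have $H=\lceil\log_2 nT\rceil$.*

Appendix B.1 gives the proof. Each tree has at most a $1/j$ fraction of the forks of the previous one, and its best plan is costlier by at most the follower's payoff. After $H$ levels no fork remains, and a tree without forks is an online algorithm.

We turn to competitive ratios, and to forecasts that can be wrong. A *monitor* is a deterministic finite automaton that reads the signals and ends in a state $\mu(\mathbf p)$. For example, let $U_t$ contain all possible signals. A monitor can then count the steps at which a prediction interval was missed, and record whether a point forecast was exact. One target per monitor state expresses consistency, UQ-robustness and robustness together.

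**Theorem 4.2 (Competitive ratio).** *Suppose costs are nonnegative and $\mathrm{OPT}>0$, and let $k\ge3$. For some $h=O\big(1+\log(N/\varepsilon)/\log k\big)$, the following can be achieved in time $(N/\varepsilon)^{O(k)}$.*

*(a) An online algorithm with UQ-robustness at most $(1+\varepsilon)(\theta^\star)^h$.*

*(b) Suppose the input also contains a monitor and rational targets $\theta_\mu\ge1$, and some deterministic online algorithm has ratio at most $\theta_{\mu(\mathbf p)}$ on every $\mathbf p\in\mathcal U$. Then we obtain one with ratio at most $(1+\varepsilon)\theta_{\mu(\mathbf p)}^{\,h}$ on every $\mathbf p\in\mathcal U$.*

The proof, in Appendix B.2, applies Theorem 4.1 to the logarithm of the cost. The bound is strongest for accurate forecasts: if $\theta^\star=1+\Delta$ with $\Delta\le1/h$, the ratio is $1+O(h\Delta+\varepsilon)$.

## 5 Application to Workload Shifting

We are given divisible jobs, known in advance, each with a release time, a deadline and a positive integer size. Their total size is $W$. At step $t$ the scheduler sees a price $p_t\in[p_{\min},p_{\max}]$, where $p_{\min}>0$. It then performs an amount $x_t\in[0,d_t]$ of released work, where $d_t$ is an integer. All deadlines must be met, and we assume this is possible. With $x_0=x_{T+1}=0$ and $\beta,\lambda\ge0$, the cost is
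$$\sum_{t=1}^T p_tx_t+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|+\lambda\sum_{t=1}^T x_t^2 .$$
The forecast consists of real intervals $[\ell_t,u_t]\subseteq[p_{\min},p_{\max}]$, and all data are rational. The problem of [10] is the single-job case, after scaling by the common denominator of its rate limits.

A *deadline class* is a set of jobs that can be ordered so that both release times and deadlines are nondecreasing. For instance, jobs with windows of equal length form a class. Suppose the jobs are partitioned into $J$ classes. Let $Z\ge2$ be an integer that bounds the input length, $T$, $W$, $1/\varepsilon$ and $(p_{\max}+\beta+\lambda)/p_{\min}$.

In this section $R^\star$ and $\theta^\star$ refer to all real price vectors in the forecast box. They are the infima over all online algorithms, including randomized ones, measured by expected cost.

**Theorem 5.1.** *For some $h=O(J\log Z)$, each of the following is achieved by a deterministic online algorithm running in time $Z^{O(J)}$.*

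*(a) Regret at most $hR^\star+\varepsilon p_{\min}$ on the forecast box.*

*(b) UQ-robustness at most $(1+\varepsilon)(\theta^\star)^h$.*

*(c) Ratio at most $(1+\varepsilon)\theta_M^h$ on every price vector that misses exactly $M$ intervals, for all $M$ at once. Here $\theta_0,\dots,\theta_T\ge1$ are any given targets that some online algorithm meets simultaneously.*

Appendix C gives the proof. In the example of Section 3, part (b) yields ratio $1+\varepsilon$.

## 6 Lower Bounds

We distinguish two tasks for a deterministic procedure. It *estimates* the regret within a factor $\gamma$ if it outputs a number in $[R^\star,\gamma R^\star]$. It *attains* the factor $\gamma$ if, given the instance and the signals so far, it outputs the next move of an online algorithm with regret at most $\gamma R^\star$.

ETH asserts that, for some $\delta_0>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\delta_0v})$. Non-uniform ETH asserts the same for circuit size.

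**Theorem 6.1 (Hardness of regret).** *The following hold even when every $U_t=\{0,1\}$.*

*(a) No constant factor can be estimated in polynomial time unless $\mathrm P=\mathrm{NP}$. None can be attained in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(b) Under ETH there is $c>0$ such that, for every integer $k\ge2$, no $O(N^k)$-time procedure estimates within $c\log N/\log k$ on all sufficiently large instances. Under non-uniform ETH, the same holds for attaining this factor.*

Under these hypotheses, polynomial time therefore achieves $\epsilon\log N$ on large instances for every fixed $\epsilon>0$, but cannot achieve $o(\log N)$.

**Theorem 6.2 (Hardness of UQ-robustness).** *Theorem 6.1 remains true if the range $[R^\star,\gamma R^\star]$ is replaced by $[\theta^\star,2(\theta^\star)^\gamma]$ and regret by UQ-robustness. This version also holds for interval forecasts $U_t=[0,1]$, with moves that do not depend on the signal and costs that are affine in it.*

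Appendix D proves both theorems. In the hard instances, an adversary who knows solutions to certain Subset Sum instances can dislodge the algorithm again and again while disturbing no other position. If one of the instances has no solution, the algorithm can shelter at a position where any attack also hits almost every competitor.

**Proposition 6.3.** *For every $\epsilon>0$, it is NP-hard to estimate the minimax expected regret of randomized algorithms, in the model of Definition 2.1, within a factor $n^{1-\epsilon}$.*

## 7 Conclusion

For finite-state problems, a game with three visible plans determines the value of a multi-step forecast up to a logarithmic factor, and it yields an algorithm that realizes this value. Under the stated complexity hypotheses, the factor is optimal.

The lower bounds concern general finite-state problems, so workload shifting itself may admit better factors. Our running times are polynomials of high degree, and we have not evaluated them experimentally. For wide forecasts, the bound $(\theta^\star)^h$ can be weaker than a worst-case competitive ratio. Removing the exponential dependence on the number of deadline classes remains open.

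# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Lemma 3.1

Telescoping (1) gives two facts about states $e,a\in S_t$.

- **(H1)** For any future signals and any continuation from $a$, some continuation from $e$ costs at most $D_t(e,a)$ more. To see this, choose the minimizing $e'$ at every step.
- **(H2)** Against any deterministic online rule that continues from $e$, there are future signals and a continuation from $a$ such that the rule pays at least $D_t(e,a)$ more. To see this, choose the maximizing $(p,a')$ at every step.

Also $D_t(a,a)\le0$, by induction and the choice $e'=a'$.

Let $E(\tau,t]$ and $P(\tau,t]$ be the costs of $\mathbf e$ and $\mathbf a$ on steps $\tau+1,\dots,t$. Unrolling the recursion for the debt gives
$$z_t=\max_{0\le\tau\le t}\Big\{E(\tau,t]-P(\tau,t]+D_t(e_t,a_t)-D_\tau(e_\tau,a_\tau)\Big\}.\tag{2}$$
Taking $t=T$ and $\tau=0$ proves (a).

For (b), let $\mathbf e$ be the algorithm's trajectory, and fix $\tau\le t$. By (H2), we can extend the signals and $\mathbf a$ to time $T$ so that
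$$E(t,T]-P(t,T]\ge D_t(e_t,a_t).$$
Now follow the algorithm until time $\tau$ and then apply (H1). This shows
$$\mathrm{OPT}\le E(0,\tau]+P(\tau,T]+D_\tau(e_\tau,a_\tau).$$
Hence
$$R\ \ge\ E(\tau,T]-P(\tau,T]-D_\tau(e_\tau,a_\tau)\ \ge\ E(\tau,t]-P(\tau,t]+D_t(e_t,a_t)-D_\tau(e_\tau,a_\tau).$$
Maximizing over $\tau$ and using (2) gives $z_t\le R$. ∎

### A.2 Proof of Theorem 3.3

Multiply the costs by the product of their denominators. Handicaps, debts and $\mathrm{PS}_k$ are then integers of $O(N)$ bits, and (1) computes the handicaps in polynomial time.

For an integer $r\ge1$, put $\eta=\varepsilon r/T$ and define rounded debts by
$$\tilde z_0=0,\qquad \tilde z_t=\max\{0,\ \tilde z_{t-1}+\eta\lfloor g_t/\eta\rfloor\}.$$
By induction, $\tilde z_t\le z_t\le\tilde z_t+t\eta$. For $r=0$, use the exact debts.

Say that $r$ *passes* if the follower can keep the rounded debts to all shortlisted plans at most $r$. Every $r\ge\mathrm{PS}_k$ passes. A strategy witnessing that $r$ passes has true payoff at most $(1+\varepsilon)r$.

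Until the follower loses, a rounded debt takes at most $T/\varepsilon+1$ values. The remaining game depends only on the time, the follower's state, and the set of at most $k$ pairs (last state, rounded debt) on the shortlist. An adversary move consists of a signal and at most $k$ choices of a pair together with a successor state. So there are $(N/\varepsilon)^{O(k)}$ positions and moves. Backward induction decides whether $r$ passes and tabulates a strategy.

Binary search, using $O(N)$ tests, finds a passing $r$ such that either $r=0$ or $r-1$ does not pass. Since $\mathrm{PS}_k$ is a nonnegative integer, $\mathrm{PS}_k\ge r$. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 4.1

Let $\sigma$ be any follower strategy with payoff at most $\rho$, and run Algorithm 1 with it. Write $f(F)$ for the total number of forks of $F$, and $\mathrm{best}(F)$ for the least cost of a complete plan in $F$.

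Each layer of $F^0$ has at most $n$ nodes, so each step creates at most $n-1$ forks. Thus $f(F^0)<nT$. Also $\mathrm{best}(F^0)=\mathrm{OPT}$.

**Lemma B.1.** *For $1\le i\le H$, we have $\mathrm{best}(F^i)\le\mathrm{best}(F^{i-1})+\rho$ and $f(F^i)\le f(F^{i-1})/j$.*

*Proof.* By induction on $t$, the groups of the depth-$t$ nodes of $F^i$ partition the depth-$t$ nodes of $F^{i-1}$ into nonempty sets of size at most $k$. In particular, every layer of $F^i$ is nonempty and has at most $n$ nodes.

Along any path from the root of $F^i$, each member of a group is a child of a member of the previous group. So the groups form a legal sequence of shortlists, and the labels on the path are $\sigma$'s replies. A best complete plan of $F^{i-1}$ lies in some group $G(u)$. The plan ending at $u$ has debt at most $\rho$ to it, and Lemma 3.1(a) gives the first claim.

For the second claim, write $x^+=\max\{x,0\}$ and give each node $u$ of $F^i$ the potential $\Phi(u)=(|G(u)|-j)^+$. The root has potential 0. Fix $u$ at depth less than $T$. Let $f_u$ be the number of forks contributed by the nodes of $G(u)$, and let $C$ be the set of their children. Then $|C|\le|G(u)|+f_u$.

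The node $u$ has $m=\lceil|C|/k\rceil$ children $u_1,\dots,u_m$. We claim that
$$j\,(m-1)^++\sum_{l=1}^m\Phi(u_l)\ =\ (|C|-j)^+\ \le\ \Phi(u)+f_u .\tag{3}$$
The inequality follows from $|C|\le|G(u)|+f_u$. The equality is immediate for $m\le1$. For $m\ge2$, since $k\ge2j-1$,
$$|C|\ \ge\ (m-1)(2j-1)+1\ =\ mj+(m-2)(j-1)\ \ge\ mj .$$
Every new group therefore has at least $j$ members. The left side of (3) is then $j(m-1)+|C|-mj=|C|-j$, as claimed.

Sum (3) over all nodes $u$ at depth less than $T$. The potentials at depths $1,\dots,T-1$ cancel, and those at depth $T$ are nonnegative. Each fork of $F^{i-1}$ is counted exactly once. Hence $j\,f(F^i)\le f(F^{i-1})$. ∎

By the lemma, $f(F^H)<nT/j^H\le1$ for every signal sequence. So $F^H$ is a single path, and step 3 is well defined. Its first $t$ moves depend only on $p_1,\dots,p_t$, and it costs at most $\mathrm{OPT}+H\rho$.

Taking $\sigma$ optimal gives $R^\star\le H\cdot\mathrm{PS}_k$, and we have already seen that $\mathrm{PS}_k\le R^\star$. Taking $\sigma$ from Theorem 3.3 gives regret at most $(1+\varepsilon)H\cdot\mathrm{PS}_k$. Each node need only store its position in the rounded game, so each step uses one update of $F^0$ and at most $Hn$ table lookups. ∎

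### B.2 Proof of Theorem 4.2

Let $\eta=\varepsilon^2/(KN^2)$ for a sufficiently large absolute constant $K$. Track the running cost of a plan, rounding it up to an integer power of $1+\eta$ after each step and leaving zero unchanged. A complete plan then receives an exponent $\xi$ with
$$\mathrm{Cost}\ \le\ (1+\eta)^\xi\ \le\ (1+\eta)^T\,\mathrm{Cost}.\tag{4}$$
Only $O(N/\eta)$ rounded values can occur.

For (b), add the rounded cost and the monitor state to the state, keeping only reachable states. Put $\omega_\mu=\lceil\log_{1+\eta}\theta_\mu\rceil+T$. Let every move be free except the last, which costs $\xi/\omega_\mu$. The new instance has size $(N/\varepsilon)^{O(1)}$, and its plans correspond exactly to the original plans. All plans on a given input end in the same monitor state.

By (4), an algorithm that meets the targets satisfies $\xi-\xi_{\min}\le\omega_\mu$, where $\xi_{\min}$ is the least exponent of a plan on that input. So the new instance has minimax regret at most 1. Theorem 4.1 with accuracy 1 yields an algorithm with $\xi-\xi_{\min}\le h\omega_\mu$, where $h=2H$ is computed for the new instance. Using (4) again,
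$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ \le\ (1+\eta)^{h\omega_\mu+T}\ \le\ \theta_\mu^{\,h}\,(1+\eta)^{h(T+1)+T}.$$
Since $T\le N$ and $h=O(\log(KN/\varepsilon))$, the last factor is at most $1+\varepsilon$ when $K$ is large.

For (a), let the last move cost $\xi$. The new minimax regret is at most $\log_{1+\eta}\theta^\star+T$, and the same calculation applies. The algorithm does not need to know $\theta^\star$. ∎

## C Deferred Proofs from Section 5

We prove Theorem 5.1. Scale so that $p_{\min}=1$; then $\mathrm{OPT}\ge1$. Let $\delta=Z^{-c}$ for a large absolute constant $c$, and let $Q=\lceil T(p_{\max}+2\beta+2\lambda W)/\delta\rceil$.

**The finite instance.** A state at time $t$ records $x_t$ and the cumulative work $y_t^i$ on each class $i$. All these numbers are multiples of $1/Q$ in $[0,W]$. We require that:

- each $y^i_t$ is nondecreasing in $t$, and $x_t=\sum_i(y_t^i-y_{t-1}^i)\le d_t$;
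- $y_t^i$ is at least the size of the class-$i$ jobs due by time $t$, and at most the size of those released by time $t$.

Delete the states that cannot be continued to time $T$. This does not depend on prices. Serving each class in its order turns any plan into a feasible schedule, because the released jobs and the due jobs are both prefixes of that order. The cost of each step is determined by two consecutive states and the price, with $\beta x_T$ added to the last step.

Partition the price range at each step into intervals of length at most $\delta/W$, each lying inside $[\ell_t,u_t]$ or disjoint from it. Choose a rational representative for each, and let $\mathbf p'$ be the vector of representatives of $\mathbf p$. Then $\mathbf p$ and $\mathbf p'$ miss the same intervals, and every schedule's costs under them differ by at most $\delta$.

The signals are the representatives. For (a) and (b), use only those inside the forecast intervals. The instance has size $Z^{O(cJ)}$.

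**Rounding an arbitrary algorithm.** Replace a randomized algorithm's rates by their expectations. This is deterministic, online and feasible, and by convexity it is no costlier. Let $w_t=\sum_{s\le t}x_s$.

We use Horn's theorem [8]: preemptive jobs on one machine can be completed if and only if no time interval contains the windows of more work than it can hold, and earliest-deadline-first then completes them. Apply it after stretching slot $t$ to length $x_t$. A rate profile is feasible exactly when $w_0=0$, $w_T=W$, $0\le w_t-w_{t-1}\le d_t$, and, for all $s\le t$,
$$w_t-w_{s-1}\ \ge\ \text{the total size of the jobs whose windows lie in }[s,t].$$
These are difference constraints with integer bounds. They are therefore preserved when each $w_t$ is replaced by $\lfloor Qw_t\rfloor/Q$.

Run earliest-deadline-first on the rounded profile. This is online and works in multiples of $1/Q$. It uses all its capacity, since capacity and work both total $W$. So it produces a plan of the finite instance. Each rate changes by at most $1/Q$, so the cost grows by at most $T(p_{\max}+2\beta+2\lambda W)/Q\le\delta$.

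The same rounding applies offline. If $\mathrm{OPT}'$ denotes the optimum of the finite instance, then
$$\mathrm{OPT}(\mathbf p')\ \le\ \mathrm{OPT}'(\mathbf p')\ \le\ \mathrm{OPT}(\mathbf p)+2\delta .$$
It follows that the finite instance has minimax regret at most $R^\star+\delta$ and optimal UQ-robustness at most $(1+\delta)\theta^\star$. In case (c), it admits the targets $(1+\delta)\theta_M$.

**Conclusion.** Run Theorem 4.1 or Theorem 4.2 on $\mathbf p'$, with $k=3$ and accuracy $\varepsilon/3$. For (c), the monitor counts misses. The resulting factor or exponent is some $h=O(cJ\log Z)$. Since $J\le W\le Z$, a large enough $c$ gives $(h+3)\delta\le\varepsilon/100$.

On the true prices, the regret in (a) is at most $h(R^\star+\delta)+3\delta\le hR^\star+\varepsilon$. In (b) and (c), let $\theta$ stand for $\theta^\star$ or $\theta_M$. The ratio is at most
$$(1+\varepsilon/3)\,\theta^h(1+\delta)^h(1+3\delta)\ \le\ (1+\varepsilon)\,\theta^h .\qquad∎$$

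## D Deferred Proofs from Section 6

### D.1 The hard instances

A Subset Sum instance of size $\nu$ consists of integers $v_1,\dots,v_\nu,B\in[0,2^\nu)$. The *residual* of $y\in\{0,1\}^\nu$ is $\sum_l v_ly_l-B$, and $y$ is a solution if its residual is zero.

The textbook reduction from 3-SAT makes $\nu$ linear in the number of variables and clauses. By the sparsification lemma [9], ETH therefore gives $\delta_1>0$ such that Subset Sum has no $O(2^{\delta_1\nu})$-time algorithm. Non-uniform ETH gives the same bound for circuits.

Fix an integer $b\ge2$, and put
$$q=2^b,\qquad \kappa=\lceil2\nu/b\rceil,\qquad \Gamma=\log_2(\kappa+2)+1 .$$
Let $r_1,\dots,r_q$ be the first $q$ primes above $q$. They are $O(q^2)$. A residual has absolute value less than $4^\nu$, so **a nonzero residual is divisible by fewer than $\kappa$ of these primes**. This is the fingerprinting principle of [11].

Given Subset Sum instances $\phi_1,\dots,\phi_q$ of size $\nu$, define the following online problem.

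- There are $q$ *sites* and $q/2$ rounds. The player starts at site 1 with a counter $X=1$.
- A round consists of $b+\nu$ binary signals, which spell an index $i\in[q]$ and then a vector $y$.
- Site $s$ is *hit* in the round if $s=i$, or if $r_s$ does not divide the residual of $y$ in $\phi_i$.
- If the player's site is hit, then at the round's last step $X$ increases by one and the player may move to any site. Otherwise it must stay.
- The only cost is $\lfloor\log_2X\rfloor$, paid at the end.

A state stores the site $s$, the counter, the index bits and a partial sum modulo $r_s$. So there are $O(q^5)$ states. The instance has size $q\le N\le(q\nu)^{O(1)}$ and can be built in time $(q\nu)^{O(1)}$.

**Lemma D.1.** *If some $\phi_{i^*}$ has no solution, then some online algorithm always has $X\le(\kappa+2)X_{\min}$, where $X_{\min}$ is the least final counter of a plan. Hence $R^\star\le\Gamma$.*

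*Proof.* We use phases, as in [16]. After its first hit, the algorithm moves to $i^*$ and starts a phase. During a phase, mark every site that is hit. Whenever the algorithm is hit, it moves to an unmarked site. If none remains, it returns to $i^*$ and starts a new phase with no marks.

Consider the first round of a phase in which the algorithm is hit. It is then at $i^*$, so either $i=i^*$ or $r_{i^*}$ does not divide the residual. In both cases the residual is nonzero. At most $\kappa-1$ sites therefore remain unmarked. Each later hit marks another site, so the algorithm is hit at most $\kappa$ times in the phase.

In a completed phase every site is hit, and a plan cannot leave its site before being hit. So with $m$ completed phases, $X_{\min}\ge m+1$, while $X\le2+\kappa(m+1)$. Taking logarithms and allowing one unit for the floors gives the regret bound. ∎

The *attack* on a deterministic algorithm works as follows. In each round it names the algorithm's current site $i$, followed by the lexicographically first solution of $\phi_i$. It *completes* if this solution exists in all $q/2$ rounds.

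**Lemma D.2.** *If the attack completes, the algorithm's regret is at least $b-2$.*

*Proof.* Every residual is zero, so each round hits only the named site. The algorithm ends with $X=q/2+1$. A plan that moves after round 1 to a site that is never named ends with $X=2$. ∎

### D.2 Proof of Theorem 6.1

Suppose an $O(N^k)$-time procedure has factor at most $\gamma$ on these instances, where
$$\gamma\,\Gamma<b-3.\tag{5}$$
We show that Subset Sum then has algorithms (if the procedure estimates) or circuits (if it attains) of complexity $(q\nu)^{O(k)}$.

**Estimating.** Given $\phi$, set every $\phi_i=\phi$. If $\phi$ is solvable, Lemma D.2 gives $R^\star\ge b-2$. Otherwise Lemma D.1 shows that the estimate is at most $\gamma\Gamma<b-2$. So the estimate decides $\phi$.

**Attaining.** We use a covering argument in the style of Ko [13]. A *context* consists of an index $i$ and, for each $s\ne i$, a solvable instance $\phi_s$ with its first solution. To test $\phi$ in this context, put $\phi_i=\phi$ and simulate the attack on the procedure. Reject if the procedure ever begins a round at site $i$, and accept otherwise. The test never needs a solution of $\phi$.

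An unsolvable $\phi$ is never accepted. Otherwise the attack would complete and force regret at least $b-2$, while Lemma D.1 bounds the procedure's regret by $\gamma\Gamma$.

Now let $Y$ be any nonempty set of solvable instances of size $\nu$. Draw $\phi_1,\dots,\phi_q$ independently and uniformly from $Y$, and draw $i$ uniformly and independently. The attack on this tuple names at most $q/2$ sites and does not depend on $i$. So, with probability at least $1/2$, the context obtained by omitting $\phi_i$ accepts $\phi_i$. Since $\phi_i$ is independent of that context, some fixed context accepts at least half of $Y$.

There are at most $2^{\nu(\nu+1)}$ instances of size $\nu$. Repeatedly removing the accepted ones therefore gives at most $\nu(\nu+1)+1$ contexts that together accept all solvable instances and no others. Hard-wiring these contexts yields the circuits.

**Parameters for (a).** For constant $\gamma\geq 1$, take $b=\lceil2\gamma\log_2\nu\rceil$. For large $\nu$ we have $\Gamma\le\log_2\nu+3$, so (5) holds. Since $q=\nu^{O(1)}$, the algorithms or circuits have polynomial complexity.

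**Parameters for (b).** Take $b=\lceil2\nu/(Kk)\rceil$ for an integer constant $K$, so that $\kappa\le Kk$. For large $\nu$ we have $\nu\le q$. Hence $N\le q^{c_0}$, and the complexity is $O(q^{c_1k})=O(2^{2c_1\nu/K})$, for absolute constants $c_0,c_1$. Fix $K>2c_1/\delta_1$, so that this complexity contradicts the relevant hypothesis.

It remains to check (5). For $k\ge2$,
$$\Gamma\le\log_2(2Kk)+1\le(\log_2K+3)\log_2k .$$
Put $c=1/\big(2c_0(\log_2K+3)\big)$, which does not depend on $k$. A factor $\gamma\le c\log N/\log k$ then gives $\gamma\Gamma\le b/2$, and (5) holds for large $\nu$. ∎

### D.3 Proof of Theorem 6.2

Modify the construction as follows. At each step the player chooses a bit $\hat y_t$, its *reading* of the signal $p_t\in[0,1]$, and pays $q\,|p_t-\hat y_t|$. Its state records this reading and evolves according to its own readings. At the end it pays $X$ in place of $\lfloor\log_2X\rfloor$. The available moves no longer depend on the signal, and costs are affine in $p_t$ on $[0,1]$.

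Suppose some $\phi_i$ is unsolvable. Read the nearest bit and follow Lemma D.1. This costs $L+X$, where $L=q\sum_t\min\{p_t,1-p_t\}$ and $X\le q/2+1$. There are two kinds of competing plan.

- A plan with the same readings costs at least $L+X_{\min}$, which is at least $(L+X)/(\kappa+2)$.
- A plan with any different reading costs at least $\max\{L,q/2\}+1$, which is at least $(L+X)/2$.

Hence $\theta^\star\le\kappa+2\le2^\Gamma$.

Suppose instead that the attack completes, using signals in $\{0,1\}$. The algorithm either misreads a signal and pays at least $q$, or ends with $X=q/2+1$. Since $\mathrm{OPT}\le2$, its ratio is at least $2^{b-2}$.

Both statements hold for $U_t=[0,1]$ and for $U_t=\{0,1\}$. Under (5), we have $2\cdot2^{\gamma\Gamma}<2^{b-2}$. The argument of Appendix D.2 therefore applies with these two statements in place of Lemmas D.1 and D.2. ∎

### D.4 Proof of Proposition 6.3

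Take a graph with $v$ vertices and at least one edge. The player first chooses a vertex, and the next $v$ signals spell a vertex set $I$. The player pays 1 if its vertex is in $I$ and has no neighbor in $I$, and pays 0 otherwise. This needs $n=2v$ states. The two ends of an edge cannot both pay, so $\mathrm{OPT}=0$ on every input.

The paying vertices form an independent set, and every independent set arises in this way. The minimax expected regret is therefore $\min_\pi\max_{I\text{ independent}}\pi(I)$, where $\pi$ ranges over distributions on vertices. By linear programming duality, this is the reciprocal of the fractional chromatic number $\chi_f$.

The chromatic number $\chi$ satisfies $\chi_f\le\chi\le(1+\ln v)\chi_f$ [15]. It is NP-hard to approximate within $v^{1-\epsilon'}$ for every $\epsilon'>0$ [19]. Taking $\epsilon'<\epsilon$ proves the claim. ∎
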